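# Which Outcome Models Can Be Self-Controlled? A Characterization for Analytic Models with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Controlled Case Series (SCCS) method removes time-invariant confounding because each patient's baseline cancels from a Poisson likelihood. We ask which other outcome models permit such a cancellation. A patient is observed for $T$ periods. The outcomes take finitely many values and are conditionally independent, with known, nondegenerate, real-analytic probabilities $p_y(\phi+\theta_t)$. Here $\phi$ is the unobserved baseline, and $\theta_t$ collects the effects of exposures and covariates.

We prove that $\phi$ can be eliminated, for some $T$ and generic $\theta$, if and only if the $p_y$ are linearly dependent over the field of *quasi-abelian functions*. These are rational functions on a commutative algebraic group, evaluated along a one-parameter subgroup. The result is a counterpart, for arbitrary record lengths, of the classical two-period characterization of the logistic model.

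With bounded baselines and a real-valued time-varying covariate whose coefficient is nonzero, the criterion gives a dichotomy for Probably Approximately Correct Causal (PACC) analysis. If it holds, $O(\delta^{-2}\log(1/\epsilon))$ sufficiently varied records of a fixed length detect an effect of size $\delta$. If it fails, then at every record length small effects are unidentified under generic finite designs, and the rate $\delta^{-2}$ is unattainable under continuous designs. Finite logistic mixtures meet the criterion. The probit, Student and complementary log-log models do not.

## 1 Introduction

Patients who take a drug differ from those who do not, and health records miss many of the differences. Self-controlled methods compare periods within a single patient. When they work, no model is needed for how the patient's underlying risk influenced treatment.

Wei, Jha and Page (2025) introduced PACC Analysis to express such guarantees in finite samples, and SCCS is their main application. Their theorem excludes time-varying covariates, which they name as a next step. They also assume that at most one event per day is recorded, and they approximate the resulting binary outcomes by Poisson counts.

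These two points interact. If a Poisson count with mean $e^u$ is recorded only as present or absent, the event probability is $1-\exp(-e^u)$. The baseline then no longer cancels from the SCCS likelihood. Might a cleverer statistic, computed from a longer record, still remove it? More generally, what property of an outcome model makes self-control possible?

For binary outcomes and two periods, the model must be logistic (Chamberlain, 2010). Longer records admit further examples, and Davezies, D'Haultfœuille and Mugnier (2023) asked whether the family they found is the only one. A binary record of length $T$ has $2^T$ possible values, so a general answer must account for exponentially many possible cancellations. We show that every cancellation valid for generic covariates comes from the addition law of an algebraic group.

**Contributions.** All results concern single-index models with finitely many outcomes, conditionally independent periods, and known analytic outcome probabilities (Assumptions 1 and 2).

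- In Section 4, we characterize the models whose baseline can be eliminated, for generic covariates, at some finite record length.
- We apply the criterion to standard links. It rules out the probit and complementary log-log models at every length, and it gives examples outside the family of Davezies et al. already at length three.
- In Section 5.1, we prove a parametric PACC guarantee for every model that meets the criterion. It requires bounded baselines, sufficiently varied records and a covariate with a nonzero coefficient. All coefficients are unknown.
- In Section 5.2, we prove the converse for generic finite designs and for continuous designs.

## 2 Self-Controlled Models in the PACC Framework

### 2.1 Instance Space and Causal Model

A record consists of a *design* $X=(X_1,\dots,X_T)$ and outcomes $Y\in\{1,\dots,k\}^T$. Each $X_t=(Z_t,W_t)$ contains a vector of exposures and a real covariate. Records are i.i.d. across patients. The parameter is $b=(\beta,\gamma)$, and $\theta=Xb$ denotes the vector with entries $\theta_t=Z_t^\top\beta+\gamma W_t$.

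**Assumption 1** (Time-invariant confounding). *Each patient has an unobserved baseline $\phi\in\mathbb R$, which may depend arbitrarily on $X$, and*

$$\mathbb P(Y=y\mid X,\phi)=\pi_y(\phi,\theta):=\prod_{t=1}^T p_{y_t}(\phi+\theta_t).$$

As in standard SCCS, this excludes effects of outcomes on later outcomes or exposures.

**Assumption 2** (Analytic, nondegenerate outcome model). *The known probabilities $p_1,\dots,p_k$ are positive, real-analytic on $\mathbb R$ and linearly independent over $\mathbb R$. The map $u\mapsto(p_1(u),\dots,p_k(u))$ is injective.*

For binary outcomes we write the probabilities as $1-F$ and $F$. Every strictly increasing analytic link $F:\mathbb R\to(0,1)$ qualifies. The next assumption is used only in Section 5.

**Assumption 3** (Ranges). *We have $|\phi|\le A$ for a given $A>0$, and $X_t\in\mathcal X=\mathcal Z\times\mathcal W$. The set $\mathcal Z\subset\mathbb R^q$ is compact and lies in no affine hyperplane, and $\mathcal W$ is a compact interval of positive length. The parameter lies in a compact set $B$ on which $\gamma\neq0$, and $B$ has an interior point with $\beta_1=0$.*

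A single binary exposure corresponds to $\mathcal Z=\{0,1\}$.

### 2.2 Causal Concept

The target concept is whether the first exposure affects the outcome. The causal family $\mathcal F_\delta$ pairs models having $|\beta_1|\ge\delta$ with models having $\beta_1=0$.

**Definition 1** (PACC discovery, after Wei et al., 2025). *The concept is PACC discoverable if a learner decides between these two cases with error probability at most $\epsilon$, in every model of $\mathcal F_\delta$, from a number of records polynomial in $1/\delta$ and $1/\epsilon$.*

As in the SCCS algorithm of Wei et al., the same decision rule must serve all pairs. The record length stays fixed as $\delta\to0$.

### 2.3 Contrasts

A statistic is a function $c$ of the outcome vector. Its conditional mean is

$$c[\phi,\theta]=\sum_y c(y)\,\pi_y(\phi,\theta).$$

**Definition 2** (Contrast). *A statistic $c$ is a contrast at $\theta\in\mathbb R^T$ if $c[\phi,\theta]=0$ for all $\phi\in\mathbb R$.*

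Thus a contrast has mean zero however the baseline is distributed.

**Example 1.** *For the logistic link $\Lambda$, with outcomes coded $0$ and $1$, the statistic $e^{\theta_2}Y_1(1-Y_2)-e^{\theta_1}Y_2(1-Y_1)$ is a contrast at $(\theta_1,\theta_2)$. For any link, $Y_1-Y_2$ is a contrast when $\theta_1=\theta_2$.*

The second contrast depends on a tie, which a time-varying covariate generically destroys. Our subject is contrasts that need no such coincidence.

### 2.4 Quasi-Abelian Functions

**Definition 3** (Quasi-abelian function). *Let $G$ be a connected commutative algebraic group over $\mathbb C$, and let $\omega:\mathbb C\to G$ be a holomorphic homomorphism with Zariski-dense image. Put*

$$K_\omega=\{R\circ\omega:\ R\text{ is a rational function on }G\}.$$

*A function is quasi-abelian if it belongs to some $K_\omega$. We write $\mathcal Q$ for the set of all such functions, and identify them with their restrictions to $\mathbb R$.*

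Finitely many quasi-abelian functions lie in a common $K_\omega$: take the Zariski closure of the joint homomorphism in the product group. Hence $\mathcal Q$ is a field.

**Example 2.** *The additive group gives rational functions of $u$. Tori give rational functions of $e^{\lambda_1u},\dots,e^{\lambda_ru}$, for any complex $\lambda_j$. Elliptic curves give elliptic functions.*

Each $K_\omega$ is a finitely generated field of meromorphic functions on $\mathbb C$, closed under translation and differentiation. If $f=(f_1,\dots,f_m)$ generates it, the group law gives each $h\in K_\omega$ an *addition formula*

$$h(u+v)\,D(f(u),f(v))=E(f(u),f(v)),\tag{1}$$

where $D,E$ are polynomials and $D(f(u),f(v))\not\equiv0$.

## 3 Related Work

### 3.1 Self-Controlled Designs

Farrington (1995) derived SCCS by conditioning on a patient's total count. The analogous construction for logistic outcomes goes back to Rasch (1960) and Andersen (1970). Denz et al. (2026) propose a self-controlled design that adjusts for time effects by matching. Those works construct particular methods. We ask when any exact elimination of the baseline exists.

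### 3.2 Fixed Effects in Short Panels

Contrasts are the moment restrictions of functional differencing (Bonhomme, 2012). For two periods, Chamberlain (2010) showed that only the logistic link gives identification with bounded covariates, or positive information. Our proof of Theorem 3 follows his idea that linearly independent outcome probabilities let the baseline distribution absorb a change in the parameter. Manski (1987) obtained identification without a known link from near-ties in the index.

The closest earlier work is Davezies et al. (2023), who build on Johnson (2004). They obtain contrasts when the odds $F/(1-F)$, or their reciprocal, are a sum of $T-1$ exponentials. Theorem 1 settles the question of which other analytic links have contrasts, with no restriction on the baseline. Theorems 2 and 3 give the statistical consequences for bounded baselines.

Dhaene and Weidner (2023) develop approximate restrictions for models such as the probit. Counting dimensions to produce restrictions, as we do in the easy direction of Theorem 1, is familiar from logit models (Honoré & Weidner, 2020; Dobronyi, Gu & Kim, 2021). We know of no earlier necessary and sufficient condition on the outcome model that covers all record lengths.

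### 3.3 Addition Theorems

The connection between addition formulas and commutative algebraic groups is due to Weierstrass and Painlevé (1903). Lemma 1 is a version of that classical principle, which we derive from a theorem of Weil (1955). The new steps are to extract an addition formula from an arbitrary contrast (Lemma 2) and to show that contrasts carry information about every coefficient (Lemma 3).

## 4 Characterizing Self-Controlled Models

### 4.1 The Characterization

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *For some $T$, a nonzero contrast exists at every $\theta$ in a subset of $\mathbb R^T$ of positive Lebesgue measure.*
2. *For some $T$, a nonzero contrast exists at every $\theta\in\mathbb R^T$.*
3. *The functions $p_1,\dots,p_k$ are linearly dependent over $\mathcal Q$.*

*For binary outcomes, these conditions hold if and only if $F$ is quasi-abelian.*

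We call a model satisfying these conditions *self-controllable*.

The proof is in Appendix A. A contrast gives a linear relation among the probabilities of one period, with coefficients computed from the other periods. We show that the space of these relations stabilizes as periods are added, and then no longer depends on which generic periods are used. Its defining coefficients can therefore be recovered from almost any block of periods. It follows that all their translates lie in one finitely generated field, and this forces a group law.

### 4.2 Standard Outcome Models

**Corollary 1.**

*(a) The probit link, the complementary log-log link and every Student link, including the Cauchy, are not self-controllable.*

*(b) Every finite mixture of logistic links, with arbitrary locations and scales, is self-controllable. For $\kappa>0$, the link $1-(1+e^u)^{-\kappa}$ is self-controllable exactly when $\kappa$ is an integer.*

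*(c) A Poisson count with mean $e^u$, recorded up to a cap $L\ge1$, is self-controllable exactly when $L\ge2$.*

*(d) If $F$ is a rational function of degree $d$ in $u$ or in $e^{\lambda u}$, a nonzero contrast exists at every $\theta\in\mathbb R^T$ once $2^T>dT+1$.*

The proof is in Appendix A.5. By part (c), self-control is lost if the record says only whether an event occurred. It is retained if the record distinguishes zero, one and more than one.

By part (d), the link $\frac12\Lambda(u-1)+\frac12\Lambda(u+1)$ has contrasts at $T=3$. Its odds are $e^u(e^u+a)/(1+ae^u)$ with $a=\cosh1$. Neither the odds nor their reciprocal is entire, so this link is outside the family of Davezies et al.

The algebraic groups cannot be replaced by exponentials alone. Let $e$ be a nonconstant elliptic function that is real and bounded on $\mathbb R$. For small $\eta>0$, the function $\Lambda+\eta\Lambda'e$ is a strictly increasing quasi-abelian distribution function. It has order $r^2$ poles in a disc of radius $r$, while a quotient of exponential polynomials has $O(r)$.

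## 5 PACC Guarantees and Their Converse

### 5.1 Self-Controllable Models

A contrast need not respond to a change in $b$. Even if it does, its response may have different signs for different baselines and average to zero. Both obstacles can always be removed at a fixed record length.

**Theorem 2.** *Under Assumptions 1–3, suppose the model is self-controllable. There are $T$, $C$ and nonempty relatively open sets $O_0,\dots,O_J\subset\mathcal X^T$, depending only on $(p,A,\mathcal X,B)$, with the following property.*

*Let $\delta,\epsilon\in(0,1)$, and suppose $\mathbb P(X\in O_j)\ge\rho>0$ for every $j$. Given*

$$n\ge \frac{C}{\rho^2\delta^2}\log\frac2\epsilon$$

*records, Algorithm 1 returns $\hat b$ with $\|\hat b-b\|\le\delta/3$ with probability at least $1-\epsilon$. This holds for every $b\in B$ and every conditional law of $\phi$ given $X$ on $[-A,A]$. In particular, the causal concept is PACC discoverable.*

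---

**Algorithm 1** PACC Discovery with Self-Controlled Contrasts

**Requirements:** The set $O_0$, statistic $S$, moment functions $m_1,\dots,m_J$ and radius $\eta$ constructed in Appendix B.2.

1. **Input:** $\delta$ and $n$ records.
2. **Pilot:** Let $\tilde b$ be the average of $S$ over records with $X\in O_0$.
3. **Refinement:** Among $b'\in B$ with $\|b'-\tilde b\|\le\eta/2$, let $\hat b$ minimize the largest absolute sample mean of $m_1(b'),\dots,m_J(b')$. If either step is undefined, take any $\hat b\in B$.
4. **Final decision:** Report an effect if and only if $|\hat\beta_1|\ge\delta/2$.

**Guarantee:** Under the conditions of Theorem 2, the decision is correct with probability at least $1-\epsilon$.

---

The proof is in Appendices B.1 and B.2. For each direction in parameter space, we find a contrast that responds to it. Additional periods then supply weights that make the response positive for every baseline in $[-A,A]$. The weights need only be approximate, because they multiply statistics whose mean at the truth is exactly zero.

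### 5.2 All Other Models

Fix an interior point $b_0$ of $B$ with $\beta_1=0$. Call a design $x$ *saturated* if there is no nonzero contrast at $xb_0$.

**Theorem 3.** *Under Assumptions 1–3, suppose the model is not self-controllable, and fix any $T$. For every exposure history, almost every covariate history gives a saturated design. Moreover:*

*(a) If $X$ is supported on a compact set of saturated designs, then one law of $(X,Y)$ is compatible with every $b$ in a neighborhood of $b_0$. For all small $\delta$, no learner has error probability below $1/2$ throughout $\mathcal F_\delta$, at any sample size.*

*(b) If $(W_1,\dots,W_T)$ has a Lebesgue density given the exposures, then the sample size $n(\delta)$ needed for error probability $1/3$ satisfies $\delta^2n(\delta)\to\infty$ as $\delta\to0$.*

The proof is in Appendix B.3. The two theorems combine as follows.

**Corollary 2.** *Under Assumptions 1–3, for each $T$ let $\nu_T$ be a design law with full support on $\mathcal X^T$ and the density property in Theorem 3(b).*

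*(a) Sample complexity $O(\delta^{-2}\log(2/\epsilon))$ is attainable under some $\nu_T$ if and only if the model is self-controllable.*

*(b) For each $T$, draw an i.i.d. sequence of designs from $\nu_T$, and let $\nu_{T,N}$ be uniform on the first $N$. Almost surely, the concept is PACC discoverable under some $\nu_{T,N}$ if and only if the model is self-controllable.*

Indeed, in the self-controllable case each $O_j$ has positive probability and is eventually sampled. In the other case, almost surely every sampled design is saturated.

**Example 3** (One recorded event per day). *Let $F(u)=1-\exp(-e^u)$, with one binary exposure and the trend $W_t=t/T$. The conditional means of statistics are spanned by the functions*

$$\exp\Big(-e^\phi\sum_{t\in I}e^{\theta_t}\Big),\qquad I\subseteq\{1,\dots,T\}.$$

*These are independent exactly when the subset sums are distinct. At $\beta=0$, that holds whenever $e^{\gamma/T}$ is transcendental. So for all but countably many trend coefficients, and at every record length, sufficiently small drug effects are indistinguishable from no effect.*

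This does not contradict the SCCS theorem of Wei et al., which has no time-varying covariate. It shows that the extension to such covariates can fail when their recording assumption is modeled exactly.

## 6 Conclusions and Future Work

Among analytic single-index models with finitely many outcomes, exact self-control at generic designs is possible precisely when the outcome probabilities satisfy a quasi-abelian linear relation. Under Assumption 3, the same condition decides whether records of some fixed length support causal discovery at the parametric rate.

Several questions remain. The length in Theorem 2 comes from a compactness argument, depends on $A$, and may greatly exceed the first length at which contrasts exist. We give no running-time bound. The unidentified neighborhood in Theorem 3 may be very small for long records, and its size would determine the practical cost of using a model that is not self-controllable. Nonanalytic links, unknown links and outcome-dependent exposures are outside the present results.

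## A Proofs for Section 4

### A.1 Notation and Generic Ranks

Let $\mathbb M$ be the field of quotients of complex-valued real-analytic functions on $\mathbb R$. A nonzero element has a discrete set of zeros and poles. Write $\tau_sh=h(\cdot+s)$, and let $\theta+s$ denote addition of $s$ to every coordinate.

We allow complex statistics. The real and imaginary parts of a contrast are contrasts. Let $V_\theta$ be the space of all functions $c[\cdot,\theta]$. Then

$$1\in V_\theta,\qquad \tau_sV_\theta=V_{\theta+s},\qquad V_\theta V_{\theta'}\subseteq V_{(\theta,\theta')},$$

where the last inclusion comes from multiplying statistics on disjoint blocks of periods.

Fix $A>0$, arbitrarily if Assumption 3 is not in force, and define

$$\Gamma(\theta)=\int_{-A}^A\pi(\phi,\theta)\pi(\phi,\theta)^\top d\phi .$$

This real symmetric matrix is analytic in $\theta$. By the identity theorem, its kernel is the space of contrasts at $\theta$.

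Call $\theta$ *regular* if $\Gamma(\theta)$ has the largest rank attained on $\mathbb R^T$. Regular vectors form an open set of full measure, because the zero set of a nonzero analytic function is null. The contrasts at $\theta$ and $\theta+s$ coincide. Hence $(0,\theta)$ is regular for almost every $\theta$.

If the largest rank is $r$, write $\det(xI-\Gamma(\theta))=x^{k^T-r}\chi_\theta(x)$. The matrix $\chi_\theta(\Gamma(\theta))$ is analytic on all of $\mathbb R^T$. At regular $\theta$,

$$\chi_\theta(\Gamma(\theta))=\chi_\theta(0)\,\Pi(\theta),\qquad\chi_\theta(0)\ne0,\tag{2}$$

where $\Pi(\theta)$ is the orthogonal projection onto the contrasts. In particular, $\Pi$ is analytic on the regular set.

Condition 1 of Theorem 1 forces $\det\Gamma\equiv0$, so conditions 1 and 2 are equivalent. When they hold, let $T_*$ be the least length with $\det\Gamma\equiv0$. Assumption 2 gives $T_*\ge2$. A regular vector of length $T_*-1$ has no nonzero contrast.

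### A.2 From Finite Generation to a Group

We use the following result.

**Weil's theorem** (Weil, 1955). *Let $\Sigma$ be an irreducible complex variety with an associative rational map $\mu:\Sigma\times\Sigma\dashrightarrow\Sigma$. Suppose that $(a,b)\mapsto(a,\mu(a,b))$ and $(a,b)\mapsto(\mu(a,b),b)$ are birational. Then there is a birational map from $\Sigma$ to a connected algebraic group that carries $\mu$ to the group law.*

**Lemma 1.** *If the real translates of $h\in\mathbb M$ generate a finitely generated field $K$ over $\mathbb C$, then $K=K_\omega$ for some $\omega$ as in Definition 3.*

*Proof.* **Step 1: a linear algebra principle.** Let $g_1,\dots,g_n$ be functions of the form $a(u)a'(u+v)$ with $a,a'\in K$. Suppose the functions $g_i(\cdot,v)$ are linearly dependent over $\mathbb C$ for uncountably many $v$. We claim that

$$\sum_i c_i(v)g_i(u,v)\equiv0\quad\text{for some nonzero }c\in K^n.\tag{3}$$

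For $u$ outside a countable set, the vector $(g_i(u,\cdot))_i$ belongs to $K^n$. The determinant of any $n$ such vectors vanishes at uncountably many points, so it is zero. These vectors therefore span a proper $K$-subspace of $K^n$, which proves (3).

**Step 2: addition and subtraction are rational.** Let $f=(f_1,\dots,f_m)$ generate $K$, and fix $j$. Every $\tau_vf_j$ is a quotient of polynomials in $f$. Some degree bound $d$ works for uncountably many $v$. Let $e_1,\dots,e_N$ be a basis of the functions that are polynomials of degree at most $d$ in $f$.

Apply (3) to each of the two families

$$\{f_j(u+v)e_i(u),\ e_i(u)\}_i\qquad\text{and}\qquad\{f_j(u)e_i(u+v),\ e_i(u+v)\}_i .$$

The first is dependent for the uncountably many $v$ just found, and the second for their negatives. In each resulting identity the factor multiplying $f_j$ is nonzero. Otherwise, independence of the $e_i$ would force every coefficient to vanish. Solving for $f_j$ in both identities, for every $j$, gives

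$$\mathbb C\big(f(u),f(v)\big)=\mathbb C\big(f(u+v),f(v)\big).\tag{4}$$

**Step 3: the group.** Let $\Sigma$ be the Zariski closure of the image of $f$. Its ideal is the kernel of a homomorphism into the field $\mathbb M$. Thus $\Sigma$ is irreducible, with function field $K$. Pairs and triples of values of $f$ are Zariski dense in $\Sigma^2$ and $\Sigma^3$.

By (4), there is a rational map $\mu$ with $\mu(f(u),f(v))=f(u+v)$, and $(a,b)\mapsto(\mu(a,b),b)$ is birational. By density, $\mu$ is commutative and associative. Weil's theorem gives a connected commutative group $G$ birational to $\Sigma$.

The curve $f$ becomes an analytic map $\omega$ into $G$, defined off a discrete subset of $\mathbb R$. It satisfies $\omega(u+v)=\omega(u)+\omega(v)$ generically, and so by continuity wherever all three terms are defined. The formula $\omega(u)=\omega(u+v)-\omega(v)$, with a suitable fixed $v$, extends it analytically across each exceptional point.

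Thus $\omega$ is an analytic homomorphism on $\mathbb R$. It has the form $\exp_G(ua)$ and extends to $\mathbb C$. Its image is Zariski dense, and $K=K_\omega$. ∎

### A.3 A Relation Recoverable from Almost Every Block

Part (b) of the next lemma is used only in Appendix B.1. It refers to the following property, which will be shown there to be impossible for a self-controllable model:

$$\text{at every length, each contrast at a regular }\theta\text{ is a contrast at }\lambda\theta\text{ for all }\lambda\in\mathbb R.\tag{$*$}$$

**Lemma 2.** *Suppose condition 2 of Theorem 1 holds. There are $h_1,\dots,h_k\in\mathbb M$, not all zero, with $\sum_yh_yp_y=0$, and an integer $M$, such that each $h=h_y$ has the following properties.*

*(a) For almost every $\theta\in\mathbb R^M$, there are statistics $P,Q$ with $Q[\cdot,\theta]\not\equiv0$ and $P[\cdot,\theta]=h\,Q[\cdot,\theta]$.*

*(b) If $(*)$ holds, they can be chosen so that $P[\cdot,\lambda\theta]=h\,Q[\cdot,\lambda\theta]$ for all $\lambda$.*

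*Proof.* A statistic on $1+m$ periods is a list $(Q_1,\dots,Q_k)$ of statistics on the last $m$ periods. It is a contrast at $(0,\theta)$ exactly when

$$\sum_y p_y\,Q_y[\cdot,\theta]=0.$$

Let $N_\theta\subseteq\mathbb M^k$ be the $\mathbb M$-span of the vectors $(Q_y[\cdot,\theta])_y$ obtained from these contrasts.

By (2), for almost every $\theta\in\mathbb R^m$ this is the column space of one matrix whose entries are analytic in $(\phi,\theta)$. Its dimension is the size of the largest minor that does not vanish identically in $\phi$. It therefore equals a constant $r_m\le k$ for almost every $\theta$. By the definition of $T_*$, we have $r_{T_*-1}\ge1$.

Choose $m$ to maximize $r_m$, and put $r=r_m$. Since $N_\theta+N_{\theta'}\subseteq N_{(\theta,\theta')}$, maximality gives $N_\theta=N_{\theta'}$ for almost every pair. By Fubini's theorem, there is a fixed $r$-dimensional space $N$ with

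$$N_\theta=N\quad\text{for almost every }\theta\in\mathbb R^m.$$

Let $(h_1,\dots,h_k)$ be a row of the reduced row echelon basis of $N$. Then $\sum_y h_yp_y=0$. Each entry $h$ that is not $0$ or $1$ is, up to sign, a ratio of two specified $r\times r$ minors of any basis of $N$. The denominator is the nonzero pivot minor. Constant entries satisfy the lemma trivially.

Set $M=rm$, and take $\theta=(\theta^1,\dots,\theta^r)$ with $N_{\theta^j}=N$ for every $j$. The contrast vectors from each block span $N$. We can therefore choose a basis successively, taking its $j$th vector from a contrast at $(0,\theta^j)$.

Every term of a minor of this basis contains one factor from each block. Each minor is consequently the conditional mean of a statistic on the $M$ periods. This proves (a).

For (b), we may also assume that each $(0,\theta^j)$ is regular. By Fubini, we may assume that $N_{\lambda\theta^j}=N$ for almost every $\lambda$. Under $(*)$, the chosen statistics remain contrasts at $(0,\lambda\theta^j)$. Their mean vectors thus lie in $N$ for almost every $\lambda$.

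These vectors either form a basis of $N$ or have all their maximal minors zero. In both cases $P[\cdot,\lambda\theta]=hQ[\cdot,\lambda\theta]$. Continuity extends the identity to all $\lambda$. ∎

### A.4 Proof of Theorem 1

Conditions 1 and 2 were shown equivalent in Appendix A.1.

**Condition 2 implies condition 3.** Let $h$ be one of the coefficients in Lemma 2. By Fubini, there is a $\theta$ such that Lemma 2(a) applies at $\theta-s$ for almost every $s$. For those $s$, the translate $\tau_sh$ is a quotient of two elements of $V_\theta$.

This extends to every $s$. Write $h=a/a'$ with $a,a'$ analytic, and let $(e_i)$ be a basis of $V_\theta$. The Gram determinant of the family $\{e_i\tau_sa,\ e_i\tau_sa'\}_i$ on $[-A,A]$ is continuous in $s$ and vanishes almost everywhere. It therefore vanishes everywhere, and each resulting dependence expresses $\tau_sh$ as a quotient from $V_\theta$.

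All translates of $h$ thus lie in the finitely generated field $\mathbb C(V_\theta)$. An intermediate field of a finitely generated field extension is finitely generated. Lemma 1 gives $h\in\mathcal Q$.

**Condition 3 implies condition 1.** After relabeling, write $p_k=\sum_{y<k}h_yp_y$, with all $h_y$ in one field $K_\omega=\mathbb C(f_1,\dots,f_m)$. Apply (1) with a common denominator. There is a degree $d$ such that, for all $s$ outside a countable set,

$$\tau_sh_y=E_{y,s}(f)/D_s(f),\qquad D_s(f)\ne0,$$

with polynomials of degree at most $d$.

Suppose all coordinates of $\theta$ avoid that countable set. Substitute for $p_k$ in every period and multiply by $\prod_tD_{\theta_t}(f)$. This embeds $V_\theta$ in the span of $(k-1)^T$ functions, each multiplied by polynomials in $f$ of degree at most $dT$. Hence

$$\dim V_\theta\le(k-1)^T(dT+1)^m<k^T$$

for large $T$. The space of statistics has dimension $k^T$, so a nonzero contrast exists.

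Finally, $1-F$ and $F$ are dependent over the field $\mathcal Q$ exactly when $F\in\mathcal Q$. ∎

### A.5 Proof of Corollary 1

(a) If the normal distribution function $\Phi$ belonged to $K_\omega$, so would

$$\Phi'(u+s)/\Phi'(u)=e^{-su-s^2/2}$$

for every real $s$. For rationally independent values of $s$, these functions are algebraically independent. This contradicts finite generation. For the complementary log-log link, the same argument applies to the translates $\exp(-ae^u)$, $a>0$, of $1-F$.

The Student density is proportional to $(1+u^2/\nu)^{-(\nu+1)/2}$. It extends meromorphically to $\mathbb C$ only if $\nu$ is an odd integer. In that case its residue at $i\sqrt\nu$ is $1/(2\pi i)$, since it integrates to one. The derivative of a meromorphic function has no nonzero residue.

(b) Logistic mixtures are rational functions of exponentials. The second link is rational in $e^u$ for integer $\kappa$, and has a branch point at $i\pi$ otherwise.

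(c) If $L\ge2$, the probability of one event is $e^u$ times the probability of none. The case $L=1$ is covered by (a).

(d) After multiplication by a common denominator, every element of $V_\theta$ is a polynomial of degree at most $dT$ in $\phi$ or in $e^{\lambda\phi}$. Thus $\dim V_\theta\le dT+1$. ∎

## B Proofs for Section 5

### B.1 Contrasts Respond to the Parameters

The *response* of a contrast $c$ at $\theta$ in direction $\xi$ is the analytic function

$$\phi\mapsto\frac{d}{d\lambda}\,c[\phi,\theta+\lambda\xi]\Big|_{\lambda=0}.$$

It is linear in $\xi$ and vanishes for $\xi=(1,\dots,1)$.

We use two standard structure facts (see Brion, 2017, for the first). A connected commutative complex algebraic group $G$ has a largest vector subgroup $U$, preserved by every endomorphism, and $G/U$ is semi-abelian. The kernel of the exponential map of a semi-abelian variety is a finitely generated group that spans its Lie algebra over $\mathbb C$.

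**Lemma 3.** *Suppose the model is self-controllable, and let $I,I'$ be nonempty open intervals.*

*(a) For some $T$, there is a regular $\theta\in I'\times I^{T-1}$ and a real contrast at $\theta$ with nonzero response in direction $(1,0,\dots,0)$.*

*(b) For some $T$, there is a regular $\theta\in I^T$ and a real contrast at $\theta$ with nonzero response in direction $\theta$.*

*Proof.* We first make an observation. Suppose that, along a short segment $\theta+\lambda\xi$ of regular vectors, every contrast has zero response in direction $\xi$. Differentiating

$$(\Pi(\theta+\lambda\xi)c)[\phi,\theta+\lambda\xi]=0$$

shows that $\dot\Pi c$ is a contrast for every $c$. Thus $\dot\Pi=\Pi\dot\Pi$, and transposition gives $\dot\Pi=\dot\Pi\Pi$. Differentiating $\Pi^2=\Pi$ now yields $\dot\Pi=0$. Every contrast at $\theta$ therefore remains a contrast along the segment, and by analyticity along the whole line.

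**Part (a).** Take $T=T_*$, with both $\theta$ and $(\theta_2,\dots,\theta_T)$ regular. If (a) failed, a nonzero contrast at $\theta$ would remain a contrast for every value of $\theta_1$. By independence of the $p_y$, each of its $k$ restrictions to the last $T-1$ periods would be a contrast. These restrictions must all be zero, a contradiction.

**Part (b).** Suppose (b) fails. We derive a contradiction in three steps.

*Step 1: property $(*)$ holds.* The observation gives $(*)$ at regular $\theta\in I^T$. Consider the analytic matrix

$$\tilde\Gamma(\theta)=\int_0^1\Gamma(\lambda\theta)\,d\lambda.$$

Its kernel consists of the statistics that are contrasts at every $\lambda\theta$, so it is contained in $\ker\Gamma(\theta)$. The ranks of $\tilde\Gamma$ and $\Gamma$ agree on a nonempty open set. Their maximal ranks therefore agree. Their kernels then coincide at every regular $\theta$, which is $(*)$.

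*Step 2: algebraic relations survive rescaling.* Since the $p_y$ are independent over the constants, some coefficient $h$ in Lemma 2 is nonconstant. We claim that, for every polynomial $R$ and all real $s_1,\dots,s_n$,

$$R\big(h(\phi+s_1),\dots,h(\phi+s_n)\big)\equiv0\ \Longrightarrow\ R\big(h(\phi+\lambda s_1),\dots,h(\phi+\lambda s_n)\big)\equiv0,\tag{5}$$

where the second identity is in $(\phi,\lambda)$.

By repeating some of the $s_j$, we may assume that $R$ has degree at most one in each variable. Choose a regular vector $\theta=(\theta^1,\dots,\theta^n)$ such that Lemma 2(b) applies at each $\theta^j-s_j$. Almost every vector qualifies. Replacing $\phi$ by $\phi+\lambda s_j$ in that lemma gives statistics with

$$P_j[\phi,\lambda\theta^j]=h(\phi+\lambda s_j)\,Q_j[\phi,\lambda\theta^j],\qquad Q_j[\cdot,\theta^j]\not\equiv0.$$

Expand $R(P_1/Q_1,\dots,P_n/Q_n)\prod_jQ_j$ as a polynomial, and evaluate $P_j,Q_j$ on block $j$. The resulting statistic has conditional mean

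$$R\big(h(\phi+\lambda s_1),\dots,h(\phi+\lambda s_n)\big)\prod_jQ_j[\phi,\lambda\theta^j]$$

at $\lambda\theta$. This vanishes at $\lambda=1$, so by $(*)$ it vanishes for all $\lambda$. The product of the $Q_j$ is a nonzero analytic function. This proves (5).

*Step 3: no nonconstant $h$ can satisfy (5).* By Appendix A.4, the translates of $h$ generate a field $K_\omega$. Choose generators $f=(\tau_{s_j}h)_j$, and put $f_\lambda(\phi)=(h(\phi+\lambda s_j))_j$.

For each $v$ at which $f$ is finite, (1) is a polynomial relation among translates of $h$. By (5),

$$h(\phi+\lambda v)\,D(f_\lambda(\phi),f(v))=E(f_\lambda(\phi),f(v)).$$

Fix $\phi$ at which $f$ is finite and $D(f(\phi),f(\cdot))\not\equiv0$. The same holds with $f_\lambda(\phi)$ for $\lambda$ near $1$. For such $\lambda$, the function $v\mapsto h(\phi+\lambda v)$ lies in $K_\omega$, and so do its translates. Thus the substitution $u\mapsto\lambda u$ maps $K_\omega$ into itself.

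Take $\lambda$ transcendental. The substitution induces a rational map $\sigma:G\dashrightarrow G$ with $\sigma(\omega(u))=\omega(\lambda u)$. By density, $\sigma$ is generically additive. The formula $\sigma(g)=\sigma(g+g')-\sigma(g')$ extends it to an endomorphism of $G$.

On $G/U$, the differential of $\sigma$ preserves the kernel of the exponential map and acts on it by an integer matrix. That kernel spans the Lie algebra, so all eigenvalues of the differential are algebraic. But the differential multiplies the image of $\omega'(0)$ by $\lambda$. This image must therefore be zero.

Hence $\omega(\mathbb C)\subseteq U$, so $G=U$ and $h$ is a rational function of $u$. It follows that $h(\phi)$ and $h(\phi+1)$ satisfy a nonzero polynomial relation. By (5), so do $h(\phi)$ and $h(\phi+\lambda)$, identically in $(\phi,\lambda)$. This is impossible, since the two arguments vary independently and $h$ is nonconstant. ∎

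### B.2 Proof of Theorem 2

In this proof, $b^*$ is the true parameter and $b$ is a candidate.

**Step 1: a contrast for each direction.** Fix $\bar b=(\bar\beta,\bar\gamma)\in B$ and a unit vector $v=(v_\beta,v_\gamma)$. We find a design $x$, with covariates in the interior of $\mathcal W$, such that $x\bar b$ is regular and some real contrast $c$ at $x\bar b$ has response $s\not\equiv0$ in direction $xv$.

If $v_\gamma\ne0$, use the same exposure in every period. Since $\bar\gamma\ne0$, the indices $\theta=x\bar b$ range freely over an interval. Also, $xv$ equals $(v_\gamma/\bar\gamma)\theta$ plus a constant vector. Apply Lemma 3(b).

If $v_\gamma=0$, choose $z,z'\in\mathcal Z$ with $(z'-z)^\top v_\beta\ne0$. Use $z'$ in the first period and $z$ in the others. Apply Lemma 3(a).

**Step 2: making the response positive.** Add a small constant to all covariates in $x$ to form a second block. The same $c$ is a contrast there, with response $s(\cdot+a)$, where $a$ can be any sufficiently small number. The zeros of $s$ are isolated, so we can arrange

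$$s(\phi)^2+s(\phi+a)^2>0\quad\text{on }[-A,A].$$

Add a third block of $L$ identical periods, with index $\theta_0$. Every polynomial of degree at most $L$ in $(p_y(\phi+\theta_0))_y$ is the conditional mean of a statistic on that block. By injectivity and the Stone–Weierstrass theorem, these polynomials, over all $L$, are dense in $C[-A,A]$. Hence there are statistics $g_1,g_2$ whose means $\bar g_1,\bar g_2$ satisfy

$$\bar g_1(\phi)s(\phi)+\bar g_2(\phi)s(\phi+a)>0\quad\text{on }[-A,A].\tag{6}$$

For designs $x=(x^1,x^2,x^3)$ near this three-block design and for $b$ near $\bar b$, define

$$m(b;x,y)=\sum_{i=1}^2 g_i(y^3)\,\big(\Pi(x^ib)c\big)(y^i).$$

Let $H(b,b^*,\phi,x)$ be its conditional mean under $b^*$. The blocks are conditionally independent, so $H(b,b,\phi,x)=0$. At the chosen design and $b=b^*=\bar b$, the derivative of $H$ with respect to $b^*$ in direction $v$ is the left side of (6).

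By continuity, there are $\kappa>0$, a ball $D$ centered at $\bar b$, a neighborhood $N$ of $v$ in the unit sphere, and a relatively open set of designs $O$, such that

$$v'^\top\nabla_{b^*}H\ge\kappa$$

for $b,b^*\in D$, $v'\in N$, $x\in O$ and $|\phi|\le A$. Integrating along the segment from $b$ to $b^*$ gives

$$H(b,b^*,\phi,x)\ge\kappa\|b^*-b\|\tag{7}$$

whenever the direction of $b^*-b$ lies in $N$. After shrinking these neighborhoods, $m$ is bounded and uniformly Lipschitz in $b$.

**Step 3: finitely many moments.** Let $D'$ be the ball concentric with $D$ of half its radius. Finitely many of the sets $D'_j\times N_j$ cover the product of $B$ and the unit sphere.

Multiply each corresponding moment by $\mathbf 1\{x\in O_j\}$ and by a Lipschitz cutoff in $b$ that equals one on $D_j'$ and is supported in $D_j$. Call the results $m_1,\dots,m_J$. Let $\eta$ be the smallest radius of the $D'_j$, and let $\kappa$ be the smallest of the constants in (7). Then $\mathbb E\,m_j(b^*)=0$ for all $j$, and

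$$\max_j|\mathbb E\,m_j(b)|\ge\kappa\rho\|b-b^*\|\quad\text{if }b\in B,\ \|b-b^*\|\le\eta.\tag{8}$$

**Step 4: the pilot.** Choose affinely independent points $x^{(0)},\dots,x^{(q+1)}\in\mathcal X$, and repeat each in its own block. By Stone–Weierstrass, long enough blocks admit statistics whose means approximate $\phi+x^{(i)\top}b^*$ as closely as we wish, uniformly over $|\phi|\le A$ and $b^*\in B$.

Subtract the statistic of block $0$ from the others, and invert the matrix with rows $x^{(i)}-x^{(0)}$. By uniform continuity, we obtain a bounded vector statistic $S$ and a neighborhood $O_0$ of this design with

$$\big\|\mathbb E[S\mid X,\phi]-b^*\big\|\le\eta/4\quad\text{for }X\in O_0.$$

Pad all constructions with unused periods to a common length $T$.

**Step 5: sampling error.** Constants below depend only on $(p,A,\mathcal X,B)$. Suppose $n\ge C\rho^{-1}\log(2/\epsilon)$. Apply a Chernoff bound to the number of records in $O_0$, and Hoeffding's inequality conditionally on the designs. This gives $\|\tilde b-b^*\|\le\eta/2$ with probability at least $1-\epsilon/2$.

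Write $\mathbb E_n$ for the sample mean. The moments are uniformly bounded and Lipschitz in a parameter that ranges over a compact subset of $\mathbb R^{q+1}$. Dudley's entropy bound and McDiarmid's inequality give

$$\Delta:=\max_j\sup_{b\in B}|(\mathbb E_n-\mathbb E)m_j(b)|\le C'\sqrt{\log(2/\epsilon)/n}$$

with probability at least $1-\epsilon/2$.

On both events, $b^*$ is feasible in the refinement step and $\|\hat b-b^*\|\le\eta$. By (8),

$$\kappa\rho\|\hat b-b^*\|\le\max_j|\mathbb E_nm_j(\hat b)|+\Delta\le\max_j|\mathbb E_nm_j(b^*)|+\Delta\le2\Delta.$$

The stated sample size makes $\|\hat b-b^*\|\le\delta/3$, and the final decision is then correct. ∎

### B.3 Proof of Theorem 3

By Theorem 1, $\Gamma(\theta)$ is invertible for almost every $\theta$. The covariate coefficient in $b_0$ is nonzero. For fixed exposures, the map from covariate histories to $xb_0$ is therefore an invertible affine map. This proves the first assertion.

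Let $\mathcal E$ be a compact set of saturated designs. For $x\in\mathcal E$ and $b$ near $b_0$, define

$$r(b,x)=\frac1{2A}\int_{-A}^A\big(\pi(\phi,xb_0)-\pi(\phi,xb)\big)\,d\phi,$$

$$g_b(\phi\mid x)=\frac1{2A}+\pi(\phi,xb)^\top\Gamma(xb)^{-1}r(b,x).$$

As $b\to b_0$, the inverse stays bounded and $r(b,x)\to0$, uniformly on $\mathcal E$. Thus $g_b>0$ on $[-A,A]$ for all $b$ in a neighborhood of $b_0$. By construction,

$$\int_{-A}^A\pi(\phi,xb)\,g_b(\phi\mid x)\,d\phi=\frac1{2A}\int_{-A}^A\pi(\phi,xb_0)\,d\phi.\tag{9}$$

Summing the coordinates shows that $g_b$ is a probability density. By (9), the parameter $b$ with baseline density $g_b$ gives the same outcome law on $\mathcal E$ as $b_0$ with a uniform baseline.

**Part (a).** Take $\mathcal E$ to be the support of $X$. For small $\delta$, the neighborhood contains the parameter obtained from $b_0$ by setting $\beta_1=\delta$. A model with an effect and a model without one then have the same observed law.

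**Part (b).** The design is almost surely saturated. Given $\zeta>0$, choose a compact saturated set $\mathcal E$ with $\mathbb P(X\notin\mathcal E)\le\zeta$. Compare $b_0$ with a uniform baseline to the parameter with $\beta_1=\delta$, using $g_b$ on $\mathcal E$ and a uniform baseline elsewhere.

For sufficiently small $\delta$, the conditional outcome laws agree on $\mathcal E$. Elsewhere, their probabilities differ by $O(\delta)$ and are bounded below, with constants independent of $\zeta$. The one-record $\chi^2$ divergence is therefore at most $C\zeta\delta^2$. The Kullback–Leibler divergence for $n$ records is at most $Cn\zeta\delta^2$.

A learner with both error probabilities at most $1/3$ needs total variation distance at least $1/3$. Pinsker's inequality gives

$$\liminf_{\delta\to0}\delta^2n(\delta)\ge\frac{2}{9C\zeta}.$$

Since $\zeta$ is arbitrary, the claim follows. ∎
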